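\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[mathscr]{eucal}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathscr H}
\newcommand{\XX}{\mathscr X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Predefined-time stability for generalized monotone inclusion problems in Hilbert spaces under the sharp condition $\eta_F+\eta_G\ge 0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an explicit autonomous splitting dynamical system for the inclusion $0\in F(z)+G(z)$ in a Hilbert space of arbitrary dimension. Here $F$ is maximal $\eta_F$-monotone, $G$ is $\eta_G$-monotone and locally Lipschitz, and $\eta_F+\eta_G\ge0$. If a solution exists, every trajectory arrives at one, in norm, before a time $T_p$ chosen by the user, and the solution set is stable. No strong monotonicity, error bound or uniqueness is assumed, and the same gain serves all problems. This improves a theorem of Tran, which requires finite dimension, a contractive forward--backward operator, and a gain that diverges as the contraction factor tends to one. A version for accretive operators holds in uniformly smooth Banach spaces.

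We also prove two sharpness results in $\ell^2$ for methods that observe the operator along their trajectory. If $\eta_F+\eta_G<0$, no such method converges on all uniquely solvable problems. For monotone problems, finite-time convergence at speed $O(\sigma(\text{residual}))$ is possible exactly when $\int_0^1 dr/(r\sigma(r)^2)<\infty$. Finally, we give a discretization and applications to optimization problems and variational inequalities.
\end{abstract}

\section{Introduction}

Throughout, $\HH$ is a real Hilbert space, possibly of infinite dimension. Given $F:\HH\to2^{\HH}$ and $G:\HH\to\HH$, we seek $z^*\in\HH$ with
\begin{equation}\label{inc}
0\in F(z^*)+G(z^*).
\end{equation}
Composite minimization, saddle-point problems and variational inequalities can all be written in this form.

Dynamical systems for \eqref{inc} usually converge only as $t\to\infty$. Finite-time stability \cite{BB} asks for exact arrival, and fixed-time stability \cite{Pol} asks in addition for a bound on the arrival time that is uniform in the initial state. Under predefined-time stability \cite{San}, this bound is a parameter of the system.

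Fixed-time stable proximal systems were obtained in \cite{GBGB} for strongly monotone mixed variational inequalities and in \cite{TLTP} for generalized monotone inclusions. Tran \cite[Theorem~3.5]{Tran} proved predefined-time stability for \eqref{inc} in finite dimension. His assumption makes the forward--backward operator a contraction with some factor $c<1$, and his gain grows at least like $1/(1-c)$. Although one of the two operators may be nonmonotone, the assumption forces $F+G$ to be strongly monotone (Remark~\ref{remA}). He proposes infinite-dimensional Hilbert and Banach spaces, and weaker assumptions, as directions for further work.

Related results also use a quantitative regularity hypothesis. The rescaling in \cite{OJ} starts from exponential stability, and the one in \cite{Garg} uses eigenvalue bounds on the Jacobian. The work \cite{AGN} treats certain nonmonotone variational inequalities in $\R^m$ under an error bound or a form of quasi-strong monotonicity; its hypotheses are not comparable with ours. In these results the settling-time bound depends on the regularity constants. Models with time-varying coefficients are studied in \cite{Khan,KA}.

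For merely monotone operators, strong asymptotic convergence is provided by Tikhonov regularization, also called anchoring \cite{CPS,BN,SPR}. One can run such a flow on a clock that diverges at $T_p$, but the resulting equation is nonautonomous and undefined after $T_p$. An autonomous system can instead be built from a Lyapunov function that is computable without knowing a solution and decays at a known rate for every monotone operator and every initial state. We obtain one by modifying the adaptive anchor of Suh, Park and Ryu \cite[Theorem~7.1]{SPR}, which is the earlier work closest to our method (Remark~\ref{remSPR}).

Our contributions are the following.
\begin{enumerate}
\item We prove predefined-time stability for every solvable problem \eqref{inc} with $\eta_F+\eta_G\ge0$, in every Hilbert space (Theorem~\ref{main}). The gain does not depend on $F$, $G$, the solution or the dimension, and it cannot be reduced. Theorem~\ref{banach} gives a Banach space version.
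\item We show that the condition $\eta_F+\eta_G\ge0$ cannot be relaxed in infinite dimension (Theorem~\ref{neg}).
\item Without strong monotonicity our vector field is unbounded near the solutions. We show that this is unavoidable in infinite dimension, and we determine exactly how fast the speed has to grow (Theorem~\ref{speed}).
\end{enumerate}

Section~\ref{s2} contains the preliminaries and Section~\ref{s3} the stability analysis. Section~\ref{s4} proves the sharpness results. Section~\ref{s5} treats a discretization, Sections~\ref{s6} and~\ref{s7} give applications and an example, and Section~\ref{s8} concludes.

\section{Preliminaries}\label{s2}

\subsection{Preliminary notions on operators}

For $\eta\in\R$, an operator $F$ is \emph{$\eta$-monotone} if $\ip{z-y}{u-w}\ge\eta\|z-y\|^2$ whenever $u\in F(z)$ and $w\in F(y)$. It is \emph{maximal} if it has no proper $\eta$-monotone extension. If $F$ is maximal $\eta$-monotone, $\gamma>0$ and $1+\gamma\eta>0$, then $J_{\gamma F}=(Id+\gamma F)^{-1}$ is single-valued, everywhere defined and $(1+\gamma\eta)^{-1}$-Lipschitz \cite{DP}. We write $N_S$ for the normal cone of a closed convex set $S$, and $a_+=\max\{a,0\}$.

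The hypothesis of \cite{Tran} is the following.
\begin{itemize}
\item[\bf(A)] $F$ is maximal $\eta_F$-monotone, $G$ is $\eta_G$-monotone and $L$-Lipschitz, $\gamma>0$, $1+\gamma\eta_F>0$, and $2(\eta_F+\eta_G)+\gamma\eta_F^2-\gamma L^2>0$.
\end{itemize}
We replace it with
\begin{itemize}
\item[\bf(A$_0$)] $F$ is maximal $\eta_F$-monotone, $G$ is $\eta_G$-monotone and locally Lipschitz, $\gamma>0$, $1+\gamma\eta_F>0$, and $\eta_F+\eta_G\ge0$.
\end{itemize}

\begin{remark}\label{remA}
An $L$-Lipschitz map is $(-L)$-monotone, so in (A) we may assume $|\eta_G|\le L$. The last inequality in (A) says that
\[
c:=\frac{\sqrt{1-2\gamma\eta_G+\gamma^2L^2}}{1+\gamma\eta_F}<1 .
\]
The numerator is at least $|1-\gamma\eta_G|$, so $\eta_F+\eta_G>0$. Thus (A) implies both (A$_0$) and strong monotonicity of $F+G$. Also, $J_{\gamma F}\circ(Id-\gamma G)$ is $c$-Lipschitz, so
\[
\Phi(z):=z-J_{\gamma F}(z-\gamma G(z))
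\]
is $(1-c)$-monotone. Its zero is the solution of \eqref{inc}.
\end{remark}

Under (A$_0$) the map $\Phi$ need not be monotone. We use instead an operator form of the proximal augmented Lagrangian of \cite{DKJ}. Put $\nu=\eta_F+1/\gamma>0$ and define, on $\HH\times\HH$,
\begin{equation}\label{lift}
M(z,u)=\big(G(z)+\eta_Fz+u+\nu(z-q),\ q-z\big),\qquad q=J_{\gamma F}\big(\gamma(\nu z+u)\big).
\end{equation}
Like $\Phi$, this map requires one evaluation of $G$ and one of $J_{\gamma F}$.

\begin{lemma}\label{lemlift}
Under {\rm(A$_0$)} the map \eqref{lift} is monotone and locally Lipschitz. Its zeros are the pairs $(z^*,-G(z^*)-\eta_Fz^*)$, where $z^*$ solves \eqref{inc}.
\end{lemma}

\begin{proof}
Local Lipschitz continuity is clear. The operators $\tilde F=F-\eta_FId$ and $\tilde G=G+\eta_FId$ are monotone. The definition of $q$ is equivalent to
\[
v:=u+\nu(z-q)\in\tilde F(q).
\]
Let $\Delta$ denote the difference between the values at two points. Since $\Delta u=\Delta v+\nu(\Delta q-\Delta z)$,
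\begin{align*}
\ip{\Delta M}{(\Delta z,\Delta u)}
&=\ip{\Delta\tilde G+\Delta v}{\Delta z}+\ip{\Delta q-\Delta z}{\Delta u}\\
&=\ip{\Delta\tilde G}{\Delta z}+\ip{\Delta v}{\Delta q}+\nu\|\Delta q-\Delta z\|^2\ge0 .
\end{align*}
Finally, $q=z$ if and only if $u\in\tilde F(z)$. Hence $M(z,u)=0$ if and only if $u=-\tilde G(z)\in\tilde F(z)$.
\end{proof}

From now on, unless stated otherwise, $M$ is any monotone, locally Lipschitz map on a real Hilbert space $\XX$, and $S=M^{-1}(0)$. The main example is \eqref{lift}, with $\XX=\HH\times\HH$. Such an $M$ is maximal monotone. Therefore $S$ is closed and convex, and if $M(x_j)\to0$, then every weak sequential cluster point of $(x_j)$ lies in $S$ \cite{BC}. It follows that, for $y\in S$ and $n\in N_S(y)$,
\begin{equation}\label{ls}
(x_j)\text{ bounded and }M(x_j)\to0\quad\Longrightarrow\quad\limsup_j\ip{n}{x_j-y}\le0 .
\end{equation}
If $S\ne\emptyset$, we denote by $x^\dagger$ its element of least norm. It satisfies $-x^\dagger\in N_S(x^\dagger)$.

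The first two parts of the next lemma are the usual argument for anchored flows; compare \cite{CPS,SPR}.

\begin{lemma}\label{anch}
Let $x^*\in S$. Call a $C^1$ curve $x:[0,\tau^*)\to\XX$ \emph{anchored} if $x'=-x-\lambda(\tau)M(x)$ for some function $\lambda\ge0$.
\begin{enumerate}[(a)]
\item An anchored curve satisfies $\|x(\tau)-x^*\|\le\max\{\|x(0)-x^*\|,\|x^*\|\}$.
\item If, moreover, $\tau^*=\infty$ and $M(x(\tau))\to0$, then $x(\tau)\to x^\dagger$ in norm.
\item Let $x_j$ be anchored curves with $x_j(0)\to x^*$ and $\sup_\tau\|M(x_j(\tau))\|\to0$. Then $\sup_\tau\dist(x_j(\tau),S)\to0$. If $x^*=x^\dagger$, then $\sup_\tau\|x_j(\tau)-x^\dagger\|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\ip{M(x)}{x-x^*}\ge0$, we have
\begin{equation}\label{fej}
\frac{d}{d\tau}\|x-x^*\|^2\le-2\|x-x^*\|^2+2\ip{-x^*}{x-x^*}.
\end{equation}
The right-hand side is at most $-\|x-x^*\|^2+\|x^*\|^2$, which gives (a). For (b), take $x^*=x^\dagger$. By (a) and \eqref{ls}, the last term of \eqref{fej} has nonpositive upper limit, and Gronwall's inequality gives the claim.

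In (c), the curves are uniformly bounded by (a). Put
\[
\delta_j(n,y)=\sup_\tau\ip{n}{x_j(\tau)-y}_+,\qquad \delta_j^\dagger=\delta_j(-x^\dagger,x^\dagger).
\]
By \eqref{ls}, $\delta_j(n,y)\to0$ whenever $n\in N_S(y)$. If $x^*=x^\dagger$, then \eqref{fej} gives $\|x_j(\tau)-x^\dagger\|^2\le\|x_j(0)-x^\dagger\|^2+\delta_j^\dagger$, which proves the last assertion.

For general $x^*$, let $y:[0,\infty)\to S$ be the Lipschitz solution of $y'\in-y-N_S(y)$ with $y(0)=x^*$ \cite[Theorem~3.1]{Bre}. Put $n=-y'-y\in N_S(y)$. The distance between two solutions of this inclusion contracts at least by the factor $e^{-\tau}$. Comparing $y$ with its time shifts and with the constant solution $x^\dagger$, we get $\|y(\tau)-x^\dagger\|+\|n(\tau)+x^\dagger\|\le Ce^{-\tau}$ a.e. As in \eqref{fej},
\[
\frac{d}{d\tau}\|x_j-y\|^2\le-2\|x_j-y\|^2+2\delta_j(n(\tau),y(\tau))\quad\text{a.e.}
\]
Consequently
\[
\sup_\tau\|x_j(\tau)-y(\tau)\|^2\le\|x_j(0)-x^*\|^2+\delta_j^\dagger+2\int_0^\infty|\delta_j(n(s),y(s))-\delta_j^\dagger|\,ds .
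\]
The integrand tends to zero a.e.\ and is at most $C'e^{-s}$, uniformly in $j$. Dominated convergence finishes the proof.
\end{proof}

\subsection{Definitions of stability}

We consider equations $\dot x=V(x)$, where $V$ vanishes on $S$ and is locally Lipschitz on $\XX\setminus S$. A \emph{trajectory} is a norm-continuous curve $x:[0,\infty)\to\XX$ whose right derivative exists and equals $V(x(t))$ for every $t\ge0$. On any interval where it avoids $S$, its right derivative is continuous, so it is a classical $C^1$ solution there. The \emph{settling time} $T(x(0))$ is the first time at which $x(t)\in S$.

\begin{definition}
A point $x^*\in S$ is \emph{Lyapunov stable} if, for every $\varepsilon>0$, all trajectories starting sufficiently near $x^*$ stay within $\varepsilon$ of $x^*$. The set $S$ is \emph{predefined-time stable} with time $T_p$ if
\begin{enumerate}[(i)]
\item for every $\varepsilon>0$, all trajectories starting in a suitable open set containing $S$ stay within $\varepsilon$ of $S$;
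\item every trajectory is constant on $[T_p,\infty)$, with value in $S$.
\end{enumerate}
\end{definition}

When $S$ is a single point, this is the notion used in \cite{Tran}.

\section{Predefined-time stability analysis}\label{s3}

The system of \cite{Tran} is
\begin{equation}\label{old}
\dot z=-\frac{K}{T_p}\,g(\|\Phi(z)\|)\frac{\Phi(z)}{\|\Phi(z)\|},\qquad g(r)=b_1r^{p_1}+b_2r^{p_2}+b_3r^{1-p_3},
\end{equation}
where $b_i>0$, $0<p_1<1<p_2$ and $p_3\ge0$. Under (A) and in finite dimension, it is shown there to be fixed-time stable, and to settle by time $T_p$ when $p_3=0$ and $K$ is a certain function of $c$.

We allow any locally Lipschitz function $g:(0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{Kp}
K_p:=\int_0^\infty\frac{dr}{g(r)}<\infty .
\end{equation}
This includes every $g$ in \eqref{old}. For $g(r)=b_1r^{1-1/\zeta}+b_2r^{1+1/\zeta}$ with $\zeta>1$, one has $K_p=\pi\zeta/(2\sqrt{b_1b_2})$. Our Lyapunov function is
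\begin{equation}\label{Xi}
\Xi(x)=\ip{x}{M(x)}+\sqrt{\ip{x}{M(x)}^2+\|M(x)\|^2}.
\end{equation}
Fix $T_p>0$ and a number $\mu\ge0$ such that $M$ is $\mu$-monotone. The choice $\mu=0$ is always allowed. We propose the differential equation
\begin{equation}\label{sys}
\dot x=-\frac{K_p}{T_p}\,\omega(x)\big(M(x)+\Xi(x)x\big),\qquad
\omega(x)=\begin{cases}\dfrac{g(\Xi(x))}{\Xi(x)\,(\Xi(x)+\mu/2)}&\text{if }M(x)\ne0,\\[2mm]0&\text{if }M(x)=0.\end{cases}
\end{equation}

\begin{remark}\label{remSPR}
Suh, Park and Ryu \cite[Theorem~7.1]{SPR} consider $\dot x=-M(x)-\beta(x-x_0)$ in $\R^n$, with $x(0)=x_0$ and with $\beta$ determined by
\[
\|M(x)\|^2+2\beta\ip{M(x)}{x-x_0}=0 .
\]
Assuming that a solution exists and that no division by zero occurs, they prove $0<\beta(t)\le1/t$, and an exponential bound in the strongly monotone case. Their coefficient is undefined or negative on part of the space. Definition \eqref{Xi} fixes the anchor at the origin and replaces the right-hand side $0$ by $\beta^2$. This makes the coefficient a continuous function on all of $\XX$ that vanishes exactly on $S$, and the decay estimate survives for every initial state. Normalizing by the integral \eqref{Kp} is a standard device; see, e.g., \cite[Theorem~2]{Garg}.
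\end{remark}

Write $R(x)=\sqrt{1+\|x\|^2}$.

\begin{lemma}\label{lemXi}
The function $\Xi$ is continuous, vanishes on $S$, and is positive and locally Lipschitz outside $S$. With $m=M(x)$, it satisfies
\begin{equation}\label{id}
\Xi^2=2\Xi\ip xm+\|m\|^2,\qquad\|m+\Xi x\|=R\,\Xi,\qquad\|m\|\le(R+\|x\|)\,\Xi .
\end{equation}
If $S\neq\emptyset$, then
\begin{equation}\label{res}
\|M(x)\|\le(1+2\|x^\dagger\|)\,\Xi(x)\qquad\text{for all }x\in\XX.
\end{equation}
\end{lemma}

\begin{proof}
The first sentence and the first identity follow from \eqref{Xi}. Adding $\Xi^2\|x\|^2$ to that identity gives the second one. For $m\ne0$ put $s=\ip xm/\|m\|$, so that $\Xi=\|m\|(s+\sqrt{1+s^2})$. This expression increases with $s$. Hence $s\ge-a$ implies $\|m\|\le(\sqrt{1+a^2}+a)\Xi$. We may take $a=\|x\|$. Since $\ip{m}{x-x^\dagger}\ge0$, we may also take $a=\|x^\dagger\|$.
\end{proof}

In particular, the equilibria of \eqref{sys} are exactly the points of $S$.

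\begin{proposition}\label{lyap}
Let $x$ be a $C^1$ curve in $\XX\setminus S$ with $\dot x=-a(t)(M(x)+\Xi(x)x)$, where $a(t)>0$. Then
\[
\frac{d}{dt}\Xi(x(t))\le-a\,\Xi\,(\Xi+\mu/2)\quad\text{for a.e. }t .
\]
Equality holds if $\mu=0$ and $\ip{M(x)-M(y)}{x-y}=0$ for all $x,y$.
\end{proposition}

\begin{proof}
The curve $m(t)=M(x(t))$ is locally Lipschitz, hence differentiable a.e. Taking difference quotients gives $\ip{\dot m}{\dot x}\ge\mu\|\dot x\|^2$. Put $v=m+\Xi x$ and
\[
d=\Xi-\ip xm=\sqrt{\ip xm^2+\|m\|^2}>0 .
\]
By \eqref{id} we have $\ip vm=\Xi d$ and $d\le R\|m\|\le2R^2\Xi$. Differentiating the first identity in \eqref{id} yields
\[
d\,\dot\Xi=\Xi\ip{\dot x}{m}+\ip{v}{\dot m}
=-a\Xi^2d-\frac1a\ip{\dot x}{\dot m}
\le-a\Xi^2d-a\mu R^2\Xi^2
\le-a\Xi\Big(\Xi+\frac\mu2\Big)d .
\]
In the stated special case $\ip{\dot x}{\dot m}=0$ and $\mu=0$, so both inequalities are equalities.
\end{proof}

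We can now prove the main result.

\begin{theorem}\label{main}
Let $M$ be a locally Lipschitz, $\mu$-monotone map on a real Hilbert space $\XX$, with $\mu\ge0$. Let $K_p$ be given by \eqref{Kp}. If $S\ne\emptyset$, the following hold.
\begin{enumerate}[(a)]
\item For every $x_0\in\XX$, system \eqref{sys} has a unique trajectory with $x(0)=x_0$, and
\begin{equation}\label{T}
T(x_0)\le\frac{T_p}{K_p}\int_0^{\Xi(x_0)}\frac{dr}{g(r)}<T_p .
\end{equation}
\item The set $S$ is predefined-time stable with time $T_p$, and $x^\dagger$ is Lyapunov stable.
\item If $\mu=0$ and $M$ is a nonzero bounded skew-adjoint linear operator, the first inequality in \eqref{T} is an equality and $\sup_{x_0}T(x_0)=T_p$.
\item If $\mu>0$ and $g(0+)=0$, the right-hand side of \eqref{sys} is continuous on $\XX$.
\end{enumerate}
If $S=\emptyset$, then every maximal solution tends to infinity in norm at a time less than $T_p$.

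In particular, assume {\rm(A$_0$)}, take $M$ from \eqref{lift} and $\mu=0$, and write $x=(z,u)$. If \eqref{inc} has a solution, then from every initial state $z(t)$ arrives at a solution before time $T_p$ and stays there. If the solution is unique, the corresponding equilibrium is predefined-time stable.
\end{theorem}

\begin{proof}
\emph{Step 1: the time bound.} Let $x_0\notin S$, and let $x:[0,T)\to\XX\setminus S$ be the maximal solution given by the Picard--Lindel\"of theorem. Proposition~\ref{lyap}, with $a=K_p\omega/T_p$, gives
\begin{equation}\label{dec}
\dot\Xi\le-\frac{K_p}{T_p}\,g(\Xi)\quad\text{a.e.}
\end{equation}
The positive, locally Lipschitz function $t\mapsto\int_0^{\Xi(x(t))}dr/g(r)$ therefore has derivative at most $-K_p/T_p$. Hence $T$ satisfies the bound in \eqref{T}.

\emph{Step 2: behavior as $t\uparrow T$.} Introduce the time $\tau=\int_0^ta\,\Xi\,ds$, which ranges over some interval $[0,\tau^*)$. By \eqref{id} and Proposition~\ref{lyap},
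\[
x'=-x-M(x)/\Xi,\qquad\|x'\|=R(x)\le1+\|x\|,\qquad\Xi'\le-\Xi .
\]
In particular, the curve is anchored.

Suppose $\tau^*<\infty$. By Gronwall's inequality $x$ and $x'$ are bounded, so $x$ has a norm limit as $t\uparrow T$. This limit belongs to $S$, since otherwise the solution could be continued beyond the finite time $T$.

Suppose $\tau^*=\infty$. Then $\Xi\to0$. If $S\ne\emptyset$, then $M(x)\to0$ by \eqref{res}, and Lemma~\ref{anch}(b) gives $x\to x^\dagger$ in norm.

If $S=\emptyset$, only the case $\tau^*=\infty$ can occur. If $x(t_j)$ were bounded for some $t_j\uparrow T$, then $M(x(t_j))\to0$ by \eqref{id}, and a weak cluster point would lie in $S$. Hence $\|x(t)\|\to\infty$.

\emph{Step 3: existence and uniqueness.} Let $S\neq\emptyset$. Extending $x$ by its limit for $t\ge T$ gives a trajectory. For $x_0\in S$ we take the constant curve.

No trajectory can leave $S$. Otherwise there would be $t_0<t_1$ with $x(t_0)\in S$ and $x(t)\notin S$ on $(t_0,t_1]$. By \eqref{dec} and continuity, we would get $0<\Xi(x(t_1))\le\Xi(x(t_0))=0$. A trajectory inside $S$ has zero right derivative, so it is constant. Together with uniqueness outside $S$, this proves (a).

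\emph{Step 4: stability.} Let $x_j$ be trajectories with $x_j(0)\to x^*\in S$. By \eqref{res} and \eqref{dec},
\[
\sup_t\|M(x_j(t))\|\le(1+2\|x^\dagger\|)\,\Xi(x_j(0))\to0 .
\]
Before its settling time each $x_j$ is a reparametrized anchored curve, and afterwards it is constant. So Lemma~\ref{anch}(c) and part (a) give (b).

\emph{Step 5: the remaining assertions.} In case (c), equality holds in \eqref{dec}. Since $\Xi(x(t))\to0$ as $t\uparrow T$, equality holds in \eqref{T}. Moreover, $\Xi(x)=\|M(x)\|$ is unbounded, so the supremum is $T_p$. Outside $S$, the right-hand side of \eqref{sys} has norm
\begin{equation}\label{spd}
\frac{K_p}{T_p}\,R(x)\,\frac{g(\Xi(x))}{\Xi(x)+\mu/2},
\end{equation}
which proves (d). The statement about \eqref{inc} follows from Lemma~\ref{lemlift}.
\end{proof}

\begin{remark}
By (c), no smaller constant can replace $K_p$ in \eqref{sys} for all problems. Under (A), the variable $u$ is not needed, because one can take $\XX=\HH$ and $M=\Phi$. The choice $\mu=1-c$, with $g(0+)=0$, then gives a continuous vector field, as \eqref{old} does for $p_3<1$. The choice $\mu=0$ gives the same deadline without using $c$. It remains valid when the forward--backward operator is only nonexpansive and has a fixed point.
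\end{remark}

We close this section with Banach spaces. Let $\XX$ be a uniformly smooth real Banach space, such as $L^p$ with $1<p<\infty$. Then $\XX$ is reflexive, and the derivative $\mathcal J$ of $\frac12\|\cdot\|^2$ is uniformly continuous on bounded sets. A map $M$ is \emph{accretive} if $\ip{M(x)-M(y)}{\mathcal J(x-y)}\ge0$ for all $x,y$. For example, $\Phi$ is accretive whenever the forward--backward operator is nonexpansive on $\XX$.

We use two known results. A continuous accretive $M:\XX\to\XX$ is $m$-accretive, so $Id+\beta M$ is bijective for every $\beta>0$ \cite{Mar}. If also $S\ne\emptyset$, then $y_\beta=(Id+\beta M)^{-1}(0)$ converges in norm to a point of $S$ as $\beta\to\infty$ \cite{Rei}. In this setting $x^\dagger$ denotes that limit.

For $x\notin S$, the convex function $\lambda\mapsto\|x+\lambda M(x)\|$ starts below $R(x)$ and tends to infinity. It therefore equals $R(x)$ at exactly one $\lambda(x)>0$. Put $\Xi=1/\lambda$ outside $S$ and $\Xi=0$ on $S$. By \eqref{id}, this agrees with \eqref{Xi} in a Hilbert space.

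\begin{theorem}\label{banach}
Let $M$ be accretive and locally Lipschitz on a uniformly smooth Banach space, with $S\ne\emptyset$. Consider \eqref{sys} with $\mu=0$ and with $\omega(x)$ multiplied by $(R(x)+\|x\|)^2$. Then every initial point has a unique trajectory, the bound \eqref{T} holds, the trajectory is constant after its settling time, and $x^\dagger$ is Lyapunov stable.
\end{theorem}

\begin{proof}
Put $m=M(x)$ and $w=x+\lambda m$, so that $\|w\|=R$. The triangle inequality gives
\[
(R-\|x\|)\,\Xi\le\|m\|\le(R+\|x\|)\,\Xi ,
\]
so $\Xi$ is continuous at the points of $S$. Outside $S$ we have $\lambda\ip{m}{\mathcal Jw}=R^2-\ip{x}{\mathcal Jw}>0$. By the implicit function theorem, $\lambda$ is a $C^1$ function of $(x,m)$, and hence a locally Lipschitz function of $x$.

Parametrize a solution outside $S$ so that $x'=-w$. By reflexivity $m$ is differentiable a.e., and accretivity gives $\ip{m'}{\mathcal Jw}\le0$. Differentiating $\|w\|^2=1+\|x\|^2$, we obtain
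\[
\frac{\lambda'}{\lambda}\big(R^2-\ip{x}{\mathcal Jw}\big)\ge R^2-\ip{w}{\mathcal Jx},
\qquad\text{so}\qquad
-\frac{\Xi'}{\Xi}\ge\frac{R-\|x\|}{R+\|x\|}=\frac1{(R+\|x\|)^2}.
\]
In the original time this is \eqref{dec}.

Next, let $(x_j)$ be bounded with $M(x_j)\to0$. Since $M(y_\beta)=-y_\beta/\beta$, accretivity gives
\[
\ip{-y_\beta}{\mathcal J(x_j-y_\beta)}\le\beta\|M(x_j)\|\,\|x_j-y_\beta\| .
\]
Let $j\to\infty$ and then $\beta\to\infty$. By uniform continuity of $\mathcal J$,
\[
\limsup_j\ip{-x^\dagger}{\mathcal J(x_j-x^\dagger)}\le0 .
\]
Inequality \eqref{fej} holds with last term $2\ip{-x^*}{\mathcal J(x-x^*)}$. These two facts are all that was used to prove Lemma~\ref{anch}(a), (b) and the case $x^*=x^\dagger$ of (c), so those statements remain true.

In particular, $x$ is bounded, locally uniformly in $x(0)$. Hence $\Xi$ decays exponentially in $\tau$, and $\|m\|\le C\,\Xi$ along the curve, with $C$ locally uniform in $x(0)$. With this bound in place of \eqref{res}, Steps 1--4 of the preceding proof give the stated conclusions.
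\end{proof}

\section{Sharpness of the results}\label{s4}

The lower bounds below are proved in $\ell^2$, with standard basis $(e_i)$. They use the resisting-oracle technique of complexity theory \cite{NY} and apply to the following class of methods.

\begin{definition}
A \emph{local method} on a class $\mathcal C$ of maps $\ell^2\to\ell^2$ assigns to each $G\in\mathcal C$ a continuous curve $z_G:[0,\infty)\to\ell^2$, with the following property for all $G,G'\in\mathcal C$ and $t\ge0$. If $G'=G$ on a neighborhood of $z_G(s)$ for every $s\in[0,t)$, then $z_{G'}=z_G$ on $[0,t]$.
\end{definition}

Taking $t=0$ shows that the initial point does not depend on $G$. A local method may use a clock, memory, auxiliary variables, derivatives of $G$ along the curve, and complete knowledge of $F$. For a fixed $F$ and a fixed initial state, the component $z$ in Theorem~\ref{main} is a local method, by uniqueness of trajectories.

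\subsection{The condition on the moduli}

\begin{theorem}\label{neg}
Let $\eta_F+\eta_G<0$ and $F=\eta_FId$ on $\ell^2$. Let $\mathcal C$ be the class of Lipschitz, $\eta_G$-monotone maps $G$ for which \eqref{inc} has exactly one solution. No local method converges in norm to the solution, as $t\to\infty$, for every $G\in\mathcal C$.
\end{theorem}

\begin{proof}
Put $\delta=-(\eta_F+\eta_G)$. If $\phi:\ell^2\to[0,1]$ is $1$-Lipschitz and has exactly one zero, then $G(z)=-\eta_Fz+\delta\phi(z)e_1$ belongs to $\mathcal C$, and that zero is the solution. Suppose a convergent local method exists, and write $z_\phi$ for its curve.

Let $\rho_n=6^{-n}$ and $y_0=0$. Given $y_0,\dots,y_n$, define
\[
f_n(z)=\rho_n+(\|z-y_n\|-6\rho_n)_+,\qquad\phi_n=\min\{1,f_0,\dots,f_n\}\ge\rho_n,
\]
and $\psi_n(z)=\min\{\phi_n(z),\|z-ne_1\|\}$. The only zero of $\psi_n$ is $ne_1$. So there is a first time $t_n$ at which $\|z_{\psi_n}(t_n)-ne_1\|\le1$.

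The set $C_n=z_{\psi_n}([0,t_n])$ is compact. The closed balls of radius $2\rho_n$ about the points $y_n+4\rho_ne_i$, $i\ge1$, are uniformly separated, so one of them misses $C_n$. Call this ball $D_n$ and its center $y_{n+1}$. This completes the recursion.

Since $D_n\subset\overline B(y_n,6\rho_n)$, we have $f_n=\rho_n$ on $D_n$, and the balls $D_n$ are nested. For $z\notin D_n$,
\[
f_n(z)\le\|z-y_{n+1}\|-\rho_n\le f_{n+1}(z).
\]
Therefore the $1$-Lipschitz function $\phi=\inf_n\phi_n$ equals $\phi_n$ outside $D_n$ and is at most $\rho_n$ on $D_n$. Its only zero is the point of $\bigcap_nD_n$.

For $s<t_n$, the point $z_{\psi_n}(s)$ lies in the open set $\{z\notin D_n:\|z-ne_1\|>1\}$, on which $\phi=\psi_n$. By locality $z_\phi(t_n)=z_{\psi_n}(t_n)$, so $\|z_\phi(t_n)\|\ge n-1$ for all $n$. This is impossible, because a continuous convergent curve on $[0,\infty)$ is bounded.
\end{proof}

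\subsection{The speed near the solutions}

For $\mu=0$ the speed \eqref{spd} is unbounded near $S$, as is the speed of \eqref{old} for $p_3>1$. The growth can be slow: $g(r)=r(1+\ln^2r)$ gives $K_p=\pi$ and the speed $\pi R(1+\ln^2\Xi)/T_p$. We now find the least possible growth.

Let $\sigma:(0,\infty)\to[1,\infty)$ be nonincreasing and locally Lipschitz. A curve $x$ \emph{obeys $\sigma$} if, on the set of times at which $M(x(t))\ne0$, it is locally absolutely continuous and
\[
\|\dot x(t)\|\le C\sigma(\|M(x(t))\|)\quad\text{a.e.}
\]
The constant $C$ may depend on $M$ and on the curve.

\begin{theorem}\label{speed}
Put $I_\sigma=\displaystyle\int_0^1\frac{dr}{r\,\sigma(r)^2}$.
\begin{enumerate}[(a)]
\item Suppose $I_\sigma<\infty$, and let $T_p>0$. On every Hilbert space there is a feedback $V(x,m)$, locally Lipschitz for $m\ne0$, with the following property. For every monotone, locally Lipschitz $M$ with $S\ne\emptyset$, each maximal solution of $\dot x=V(x,M(x))$ in $\XX\setminus S$ obeys $\sigma$ and converges in norm to a point of $S$ at a time less than $T_p$.
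\item Suppose $I_\sigma=\infty$. Consider any local method on the class of monotone $1$-Lipschitz maps $M:\ell^2\to\ell^2$ with exactly one zero. For some such $M$, its curve either does not reach the zero in finite time or does not obey $\sigma$.
\end{enumerate}
\end{theorem}

Thus speed of order $(\ln(1/r))^{\alpha}$ at small residual $r$ suffices if and only if $\alpha>1/2$. Taking $\sigma\equiv1$ shows that no local method driven by a continuous vector field can solve all monotone problems in $\ell^2$ in finite time.

\begin{proof}
(a) For $m\ne0$ put
\[
E=\min_{\lambda>0}\Big\{\frac12\|x+\lambda m\|^2+\frac1\lambda\Big\},\qquad U=\frac12\|x\|^2-E .
\]
The function being minimized has positive second derivative and tends to infinity at both ends of $(0,\infty)$. So its minimizer $\lambda$ is unique and smooth in $(x,m)$. With $w=x+\lambda m$, the optimality condition gives
\begin{equation}\label{opt}
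\ip wm=\lambda^{-2},\qquad\ip wx=\|w\|^2-1/\lambda .
\end{equation}
Define
\[
\chi(r)=\frac1{(1+r)^2}\Big(1+\frac1{r\,\sigma(\sqrt r)^2}\Big),\qquad K=\pi+\int_0^\infty\chi(r)\,dr .
\]
The constant $K$ is finite because $I_\sigma<\infty$. The feedback is
\[
V(x,m)=-\kappa w,\qquad\kappa=\frac K{T_p}\Big(\chi(E)\|w\|^2+\frac1{\lambda(1+U^2)}\Big)^{-1}.
\]

Along a maximal solution in $\XX\setminus S$, monotonicity and \eqref{opt} give, a.e.,
\begin{equation}\label{EU}
\dot E=\ip{w}{\dot x+\lambda\dot m}\le-\kappa\|w\|^2,\qquad\dot U\ge\kappa/\lambda .
\end{equation}
The quantity $\int_0^E\chi+\frac\pi2-\arctan U$ lies in $(0,K)$, and by \eqref{EU} its derivative is at most $-K/T_p$. So the solution exists for a time less than $T_p$.

In the time $\tau=\int\kappa\,dt\in[0,\tau^*)$ we have $x'=-w$. The curve is anchored, hence bounded by Lemma~\ref{anch}(a). Since $0<E\le E_0$, where $E_0$ is the initial value, $w$ and $U$ are also bounded. By \eqref{EU},
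\[
\int_0^{\tau^*}\|w\|^2d\tau<\infty,\qquad\int_0^{\tau^*}\frac{d\tau}\lambda<\infty,\qquad\text{so}\qquad\int_0^{\tau^*}E\,d\tau<\infty .
\]
Moreover, $\|m\|\le(\|w\|+\|x\|)/\lambda\le C_1E$ for some constant $C_1$. If $\tau^*<\infty$, the curve has finite length by the Cauchy--Schwarz inequality, and its limit lies in $S$ by maximality. If $\tau^*=\infty$, the nonincreasing function $E$ tends to zero. Then $m\to0$, and Lemma~\ref{anch}(b) gives $x\to x^\dagger$.

It remains to bound the speed. Put $\chi_0=(1+E_0)^{-2}\le1$ and write $\chi=\chi(E)$. Then $\chi\ge\chi_0$ and $\chi E\ge\chi_0/\sigma(\sqrt E)^2$, so
\[
\Big(\chi\|w\|^2+\frac1\lambda\Big)^2\ge\chi\|w\|^2\Big(\chi\|w\|^2+\frac2\lambda\Big)\ge2\chi_0\,\chi E\,\|w\|^2\ge\frac{2\chi_0^2\|w\|^2}{\sigma(\sqrt E)^2}.
\]
Since $U$ is bounded, it follows that $\|\dot x\|=\kappa\|w\|\le C_2\sigma(\sqrt E)$. Finally, $\sqrt E\ge\min\{\|m\|,1/C_1\}$, so $\sigma(\sqrt E)\le\sigma(1/C_1)\,\sigma(\|m\|)$.

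\medskip
(b) For $k\ge1$ put $a_k=1/\sigma(100^{-k})$. This sequence is nonincreasing, and $I_\sigma=\infty$ implies $\sum a_k^2=\infty$. Put
\[
d_k=2^{-k}+\frac{a_k}{a_1^2+\dots+a_k^2}.
\]
Then $(d_k)$ is nonincreasing. By the Abel--Dini theorem, $\sum d_k^2<\infty$ and $\sum a_kd_k=\infty$.

Let $\psi(r)=\min\{1,(3r-1)_+\}$. For a sequence of signs $s=(s_k)$ define
\[
\theta_0=1,\qquad\theta_k(x)=\min_{1\le j\le k}\frac{s_jx_j}{d_j},\qquad
M_s(x)_k=16^{-k}\big(x_k-s_kd_k\psi(\theta_{k-1}(x))\big).
\]
With $\Delta=x-y$, we have
\[
d_k\,|\psi(\theta_{k-1}(x))-\psi(\theta_{k-1}(y))|\le3\max_{j<k}|\Delta_j|,
\]
where the empty maximum is zero. Hence $M_s$ is Lipschitz with constant at most $4\sum_k16^{-k}<1$. With $\xi_k=4^{-k}|\Delta_k|$, we also get
\[
\ip{M_s(x)-M_s(y)}{\Delta}\ge\sum_k\xi_k^2-3\sum_{j<k}4^{j-k}\xi_j\xi_k\ge\Big(1-3\sum_{i\ge1}4^{-i}\Big)\|\xi\|^2=0 .
\]
So $M_s$ is monotone. Solving for the coordinates in order shows that its only zero is $(s_kd_k)_k\in\ell^2$.

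On the open set $\{\theta_k<1/3\}$, $k\ge1$, the map $M_s$ has two properties.
\begin{enumerate}[(i)]
\item It depends only on $s_1,\dots,s_k$, because $\psi(\theta_{i-1})=0$ for $i>k$.
\item Its norm is at least $100^{-k}$. Indeed, let $j\le k$ be the first index with $s_jx_j<2d_j/3$. Then $\psi(\theta_{j-1}(x))=1$, so $|M_s(x)_j|\ge16^{-j}d_j/3\ge32^{-k}/3\ge100^{-k}$.
\end{enumerate}

Suppose that, for every $s$, the curve $x^s$ of the method obeys $\sigma$ and reaches the zero at a finite time $T_s$. Let $t_k$ be the first time at which $\theta_k(x^s(t))\ge1/3$. Then $0=t_0\le t_1\le\dots\le T_s$. By (i) and locality, $t_k$ and $x^s(t_k)$ depend only on $s_1,\dots,s_k$. We can therefore choose the signs recursively so that $s_kx^s_k(t_{k-1})\le0$ for all $k$.

For this $s$, the $k$th coordinate changes by at least $d_k/3$ between $t_{k-1}$ and $t_k$. By (ii), the speed on this interval is at most $C/a_k$. Hence $T_s\ge\sum_ka_kd_k/(3C)=\infty$, a contradiction.
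\end{proof}

\begin{remark}
Part (a) asserts arrival before $T_p$. We do not claim Lyapunov stability for that feedback. If the origin is moved to the initial point, however, Lemma~\ref{anch}(a) gives $\|x(t)-x^*\|\le\|x(0)-x^*\|$ for every $x^*\in S$.
\end{remark}

\section{Discretization of the differential equation}\label{s5}

Outside $S$, system \eqref{sys} has the same orbits as $\dot x=-M(x)-\Xi(x)x$. By Proposition~\ref{lyap}, $1/\Xi$ grows at rate at least one along the latter equation. The following scheme preserves this inequality exactly:
\begin{equation}\label{alg}
\theta_n=\frac1{1+\beta\,\Xi(x_n)},\qquad y_n=\theta_n\big(x_n-\beta M(x_n)\big),\qquad x_{n+1}=\theta_nx_n-\beta M(y_n).
\end{equation}
The step, the one-step calculation below and the order $1/n$ are those of the fast extragradient method of Lee and Kim \cite{LK}. We replace their prescribed weights with the feedback $\theta_n$, which gives a bound independent of the initial point. Adaptive weights for Halpern's iteration are studied in \cite{SPR,HXDM}, and in \cite{HD} under a condition linking the anchor and the initial point.

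\begin{theorem}
Let $M$ be monotone and $L_M$-Lipschitz, with $S\ne\emptyset$. Let $\beta>0$ satisfy $\beta L_M\le1$. For every $x_0$, the sequence \eqref{alg} converges in norm to a point of $S$, and
\[
\Xi(x_n)\le\frac1{\beta n},\qquad\|M(x_n)\|\le\frac{1+2\|x^\dagger\|}{\beta n}\qquad(n\ge1).
\]
\end{theorem}

\begin{proof}
If $x_n\in S$, the sequence is constant from then on. Otherwise write $x,y,x^+$ for $x_n,y_n,x_{n+1}$, and $m,\tilde m,m^+$ for their images under $M$. Put $\lambda=1/\Xi(x)$ and $\Lambda=\lambda+\beta$, so that $\theta=\theta_n=\lambda/\Lambda$.

Since $x^+-y=\beta(\theta m-\tilde m)$, we have $\|m^+-\tilde m\|\le\|\theta m-\tilde m\|$, that is,
\[
\|m^+\|^2-\theta^2\|m\|^2\le2\ip{m^+-\theta m}{\tilde m}.
\]
The vector $\lambda(x+\Lambda\tilde m)=\Lambda(x^++\Lambda\tilde m)$ is a positive multiple of $x-x^+$. Monotonicity therefore gives
\[
\Lambda\ip{m^+}{x^+}-\lambda\ip mx\le-\Lambda^2\ip{m^+-\theta m}{\tilde m}.
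\]
Combining the two inequalities and using \eqref{id}, we obtain
\[
\Lambda^2\|m^+\|^2+2\Lambda\ip{m^+}{x^+}\le\lambda^2\|m\|^2+2\lambda\ip mx=1 .
\]
Hence $\Xi(x^+)\le1/\Lambda$. Both estimates follow by induction and \eqref{res}.

For convergence, put $\alpha_n=1-\theta_n$ and $D_n=\|x_n-x^\dagger\|^2$. Below, $C$ denotes constants independent of $n$. The numbers $\alpha_n$ and $\Xi(x_n)$ are comparable, so $\sum\alpha_n^2<\infty$. By \eqref{res} and Lipschitz continuity, $\|m\|\le C\alpha_n$ and $\|\tilde m\|\le C\alpha_n(1+\|x_n\|)$. From $\ip{\tilde m}{y-x^\dagger}\ge0$ and $\theta x=y+\beta\theta m$ we get
\[
D_{n+1}\le\|\theta_nx_n-x^\dagger\|^2+\beta^2\|\tilde m-\theta m\|^2\le\|\theta_nx_n-x^\dagger\|^2+C\alpha_n^2(1+D_n).
\]
Since $\|\theta_nx_n-x^\dagger\|^2\le\max\{D_n,\|x^\dagger\|^2\}$, the sequence is bounded. Thus $\|x_{n+1}-x_n\|\le C\alpha_n$ and
\[
D_{n+1}\le(1-\alpha_n)D_n+\alpha_n\big(2\theta_n\ip{-x^\dagger}{x_n-x^\dagger}+C\alpha_n\big).
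\]
If $\sum\alpha_n<\infty$, then $(x_n)$ is Cauchy and its limit lies in $S$. Suppose $\sum\alpha_n=\infty$. By \eqref{ls}, the last bracket is eventually below any $\varepsilon>0$, and then $D_{n+1}-\varepsilon\le(1-\alpha_n)(D_n-\varepsilon)$. Hence $D_n\to0$.
\end{proof}

\section{Applications}\label{s6}

Let $\phi:\HH\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $G:\HH\to\HH$ be monotone and locally Lipschitz. With $F=\partial\phi$, assumption (A$_0$) holds with $\eta_F=\eta_G=0$ for every $\gamma>0$, and \eqref{lift} becomes
\begin{equation}\label{Mprox}
M(z,u)=\Big(G(z)+u+\frac{z-q}{\gamma},\ q-z\Big),\qquad q=\prox_{\gamma\phi}(z+\gamma u).
\end{equation}
This covers the three problem classes of \cite[Section~5]{Tran}.
\begin{enumerate}[(i)]
\item \emph{Constrained optimization.} Minimize $h+\phi$, where $h$ is convex and has a locally Lipschitz gradient. Here $G=\nabla h$.
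\item \emph{Mixed variational inequalities.} Find $z^*$ such that $\ip{G(z^*)}{z-z^*}+\phi(z)-\phi(z^*)\ge0$ for all $z\in\HH$.
\item \emph{Variational inequalities.} Take for $\phi$ the indicator function of a nonempty closed convex set $\Omega$. Then $q$ is the projection of $z+\gamma u$ onto $\Omega$.
\end{enumerate}
Each problem is equivalent to $0\in\partial\phi(z^*)+G(z^*)$, so Theorem~\ref{main} gives the following.

\begin{proposition}
Suppose that the problem under consideration has a solution. Then, for every $\gamma>0$, the equilibrium set of \eqref{sys}, with $M$ from \eqref{Mprox} and $\mu=0$, is predefined-time stable. From every initial state, $z(t)$ solves the problem for all $t\ge T_p$.
\end{proposition}

The corresponding results in \cite{Tran} require finite dimension, an $\eta$-strongly monotone and $L$-Lipschitz $G$, and $\gamma<2\eta/L^2$.

\section{Illustration}\label{s7}

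\begin{example}
Identify $\R^2$ with $\mathbb C$, and let $F=0$, $G(z)=iz$ and $\eta_F=\eta_G=0$. The unique solution is $z^*=0$. Here $\Phi(z)=i\gamma z$, so the nonconstant trajectories of \eqref{old} are circles, whatever the parameters.

The map \eqref{lift} is $M(z,u)=(iz,\gamma u)$. Take $\mu=0$, $g(r)=r^{1/2}+r^{3/2}$ and $u(0)=0$. Then $K_p=\pi$, $u\equiv0$ and $\Xi=|z|$, and \eqref{sys} reads
\[
\dot z=-\frac{\pi}{T_p}\,\frac{g(|z|)}{|z|^2}\,(i+|z|)\,z .
\]
Thus $\frac d{dt}|z|=-\pi g(|z|)/T_p$, and until the settling time
\[
|z(t)|=\tan^2\Big(\arctan\sqrt{|z(0)|}-\frac{\pi t}{2T_p}\Big).
\]
The settling time is $\frac{2T_p}\pi\arctan\sqrt{|z(0)|}$. Its supremum is $T_p$, so the gain \eqref{Kp} is also the least possible for the splitting system built from \eqref{lift}.
\end{example}

\section{Conclusion}\label{s8}

Every solvable inclusion satisfying (A$_0$) is solved in predefined time by the autonomous system \eqref{sys}, with a gain that does not depend on the problem. For local methods in infinite dimension, the condition $\eta_F+\eta_G\ge0$ is sharp, and the required speed is characterized by the integral test of Theorem~\ref{speed}.

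Two questions are left open. We do not know whether one autonomous feedback on $\XX$ can combine the optimal speed with Lyapunov stability. We also do not know whether the reformulation \eqref{lift} has an accretive counterpart in Banach spaces.

\end{document}
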